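# A Topology-Independent Delay Exponent for Load-Tuned Queue-Based Random Access

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider random-access networks in which each node seizes and releases the medium at rates that depend only on its own queue length. For the known throughput-optimal activation rules, the mean delay grows faster than any power of $1/(1-\rho)$, with $\rho$ the load. For optimally tuned fixed rates it can grow like an arbitrarily high power, depending on the topology.

We show that this behavior is not forced by the access mechanism. Take any connected interference graph, and any strictly positive traffic direction that is a convex combination of maximal independent sets. For every load close enough to one, we construct a stable queue-based strategy with mean stationary delay $O((1-\rho)^{-10})$. The implied constant depends on the graph and the direction, but the exponent does not. The activation functions are non-monotone and are tuned to the graph and the arrival rates. The nodes use no timers, messages or additional memory.

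## 1 Introduction

Carrier-Sense Multiple-Access (CSMA) lets the nodes of a wireless network share a medium without a coordinator. A node waits for a random back-off time, and transmits only if it hears no interfering neighbor. In the Markov model that goes back to Boorstyn *et al.* [1], this simple rule loses no throughput. Jiang & Walrand [9] showed that suitable fixed rates support any traffic vector in the interior of the capacity region. Rajagopalan *et al.* [12] used slowly growing functions of the queue lengths to obtain the stability region of the MaxWeight algorithm of Tassiulas & Ephremides [17].

The picture for delay is much less favorable. Bouman *et al.* [2] proved that logarithmic activation rules yield delays that are exponential in $1/(1-\rho)$. They also proved that on a complete partite graph with largest component size $M$, fixed rates yield delays of order at least $(1-\rho)^{-(M-1)}$, however well the rates are tuned to the graph and the load. The cause is slow mixing: many nodes must be silent at once before the medium can change hands. Zocca *et al.* [18] found a similar effect on toric grids with a common activation rate. The question raised in [2] is whether poor delay is inherent to these schemes or is due to the particular activation rules. The authors doubted that queue-based strategies can outperform fixed rates in arbitrary topologies.

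Related results support this doubt. Simatos *et al.* [16] obtained quadratic delay growth for aggressive rules in a model with two groups of queues, but Ghaderi *et al.* [5] showed that such rules can be unstable on other graphs. The delay bounds of Jiang *et al.* [8] rest on fast mixing and concern a fraction of the capacity region. Lotfinezhad & Marbach [10] and Shah & Shin [13] obtained low delay for geometric topologies by adding resets or graph partitions to the protocol. Shah *et al.* [15] proved a hardness result for the growth of transient queue lengths with the network size.

In the present paper we answer the question within the original model, allowing the rules to be tuned just as the fixed rates in [2] may be. On every connected graph, and in every positive direction that is a convex combination of maximal independent sets, some queue-based strategy has mean delay $O((1-\rho)^{-10})$. These directions include all those in which no node has spare capacity, and in particular those of the partite networks in [2]. To our knowledge, no upper bound with a topology-independent exponent was known for this model.

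The strategy uses the queue length as a clock. While the queues lie in a certain layer, the nodes run through a periodic schedule and correct each other's timing by carrier sensing. This regime lasts for an exponentially long time. Protocols that settle into a periodic schedule are well known, see Fang *et al.* [3] and Hui *et al.* [7], but they keep explicit state for this purpose.

Our main difficulty is recovery after the schedule breaks down. An ordinary stabilizing rule would hold the queues at a much higher equilibrium, and could do so for much longer than the periodic regime lasts. We design a stabilizing rule from which a return is far more likely than the next breakdown. The stationary distribution then concentrates on the periodic regime, in the spirit of Freidlin & Wentzell [4].

The result is an existence theorem and not a practical protocol. The rates range over exponentially many scales, the constants depend on the graph, and the bound concerns stationarity only. In particular, there is no conflict with [15].

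Section 2 describes the model and states the result, and Section 3 collects three tools. Sections 4 and 5 construct the strategy inside and outside the layer. Section 6 proves the delay bound, and Section 7 discusses what remains open.

## 2 Model description

**Network and traffic.** The interference graph $G$ has nodes $1,\dots,N$. We assume that $G$ is connected and $N\ge2$, since different components do not interact. Let $\Omega\subseteq\{0,1\}^N$ be the collection of independent sets, identified with their incidence vectors. Packets arrive at node $i$ as a Poisson process of rate $\lambda_i$, and transmission times are exponential with unit mean. Let $U(t)\in\Omega$ be the set of active nodes. Let $L_i(t)$ be the number of packets at node $i$, which we call its *level*.

**Queue-based strategies.** A strategy consists of bounded functions $f_i:\mathbb N_0\to[0,\infty)$ and $g_i:\mathbb N_0\to[0,1]$. An inactive node without active neighbors activates at rate $f_i(L_i)$. An active node completes transmissions at rate one, sending dummy packets if it is empty. At a completion it releases the medium with probability $g_i(L_i)$, evaluated just before the completion. This is the model of [2] with unit service rates. The network is *stable* if the Markov process $(U,L)$ is positive recurrent.

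**Heavy-traffic regime.** We fix a direction $x$ and take $\lambda=\rho x$ with $\rho\uparrow1$.

**Assumption 2.1.** The vector $x$ is a convex combination of maximal independent sets, and $x_i>0$ for all $i$.

The assumption holds for every positive $x\in\mathrm{conv}(\Omega)$ in which no coordinate can be increased without leaving $\mathrm{conv}(\Omega)$. It implies $x_i<1$ for all $i$.

**Theorem 2.2.** *Under Assumption 2.1 there are constants $C$ and $\rho_0<1$, depending only on $G$ and $x$, with the following property. For every $\rho\in(\rho_0,1)$ there is a queue-based strategy, depending on $G$, $x$ and $\rho$, for which the network is stable and, in stationarity,*
$$\sum_{i=1}^N\mathbb E\{L_i\}\le\frac{C}{(1-\rho)^{10}},\qquad \mathbb P\Big\{\max_iL_i>\frac{C}{(1-\rho)^{10}}\Big\}\le e^{-(1-\rho)^{-5}}.$$

By Little's law, the mean delay at every node is then $O((1-\rho)^{-10})$.

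The $K$-partite networks of [2] have equal loads within each component, and each node lies in a clique of size $K$. Every component is therefore a maximal independent set, so the theorem applies when the component loads are positive. For complete partite graphs with $M\ge12$, Theorem 6.2 of [2] shows that every fixed-rate strategy is worse by a factor of order at least $(1-\rho)^{-(M-11)}$.

## 3 Preliminary results

Write $\varepsilon=1-\rho$ and $\ell=\log(1/\varepsilon)$. Throughout, $\varepsilon$ is sufficiently small, and $c,C$ are positive constants that depend only on $G$ and $x$ and may change from line to line. We write $|\cdot|$ for the maximum norm and round levels to integers without comment. Set
$$T=\varepsilon^{-10},\quad D=\varepsilon^{-11/2},\quad \sigma=\sqrt{TD},\quad \tau=\exp(\varepsilon^{-3/2}),\quad R=\tau\varepsilon^{-2}.$$
Here $T$ is the approximate period of the schedule, $e^{-D}$ bounds the probability that a period fails, and $\sigma$ is the size of the noise. Note that $\sigma=o(\varepsilon^2T)$.

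The *layer* is the set of levels $[B_1,B_2]$, where $B_1=20T/\min_i(1-x_i)$ and $B_2=B_1+2T$. Put $B=B_2+T$. The strategy will satisfy
$$1/R\le f_i(l),\,g_i(l)\le\tau^{-1/2}\qquad\text{for } l \text{ outside the layer.}\tag{1}$$

**Controls.** To bound the probabilities of unlikely events from below, we use controls. They are a proof device and are not part of the strategy. A control replaces the transition rates $q$ by history-dependent rates $\tilde q$, up to a bounded stopping time. Its *cost* is the relative entropy
$$H=\tilde{\mathbb E}\int\sum\big(\tilde q\log(\tilde q/q)-\tilde q+q\big)\,dt,$$
where the sum runs over the possible transitions.

**Lemma 3.1.** *If an event has probability $\tilde p$ under a control of cost $H$, then without control it has probability $p\ge\exp(-(H+\log2)/\tilde p)$.*

**Proof** The data-processing inequality, applied to the indicator of the event, gives $H\ge\tilde p\log(1/p)-\log2$. ∎

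We mostly use two operations.

- To *forbid* a transition costs its rate per unit time. Forbidding a release of probability $g\le1/2$, while allowing the completion, costs at most $2g$ per unit time.
- To *order* an activation or release, we raise its rate $q$ to one until it occurs. This costs at most $\log(1/q)$, which is at most $2\log\tau$ outside the layer.

A control is abandoned as soon as one of the estimates stated for it fails.

**Perturbed reversible chains.** The next lemma compares the activity process with a reversible chain. Shah *et al.* [14] use a related comparison for stationary distributions.

**Lemma 3.2.** *Let $q$ be transition rates on $\Omega$, or on a subset, that are reversible with respect to a positive measure $\pi$. Suppose that up to a bounded stopping time $\zeta>0$, the jump intensities of $U$ are within a factor $\kappa\ge 1$ of $q$. Let $m(u)$ be the expected time spent in $u$ before $\zeta$, and put $M_\kappa=(2\kappa^2)^{|\Omega|}$.*

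*(i) If $U(0)=v$, then $m(u)\le M_\kappa m(v)\pi(u)/\pi(v)$.*

*(ii) If $v$ is not visited before $\zeta$, and $\pi(u')q(u',u'')\ge\gamma\pi(u)$ for all steps $(u',u'')$ of some path from $u$ to $v$, then $m(u)\le M_\kappa/\gamma$.*

**Proof** Let $\varphi=m/\pi$. Put $z_0=\varphi(v)$ in case (i) and $z_0=1/(\gamma\pi(u))$ in case (ii), and suppose that $\varphi(u)>M_\kappa z_0$. By the pigeonhole principle there is $z\ge z_0$ such that $\varphi$ takes no value in $(z,2\kappa^2z]$ and $\varphi(u)>2\kappa^2z$.

The set $S=\{\varphi>z\}$ contains $u$ but not $v$. Let $Q(S)=\sum_{u'\in S,\,u''\notin S}\pi(u')q(u',u'')$. The expected number of exits from $S$ exceeds $2\kappa zQ(S)$. By reversibility, the expected number of entries is at most $\kappa zQ(S)$. The difference thus exceeds $zQ(S)$.

In case (i) the difference is at most zero, as the process starts outside $S$. In case (ii) it is at most one, while $zQ(S)\ge1$. Both are contradictions. ∎

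**Nearly maximal weights.** For $y\in\mathbb R_+^N$ define the *deficit* $\operatorname{def}(y,u)=\max_{v\in\Omega}\langle y,v\rangle-\langle y,u\rangle$. Since $x\in\mathrm{conv}(\Omega)$,
$$\langle y,\lambda-u\rangle\le\operatorname{def}(y,u)-\varepsilon|y|.\tag{2}$$
We will meet deficits that are small compared with $|y|$ but large compared with $\varepsilon|y|$. They can be removed by perturbing the usual MaxWeight Lyapunov function.

**Lemma 3.3.** *For each $b\in(0,1]$ there is $c(b)>0$, depending only on $b$ and $G$, with the following property. Let $\varrho$ be concave and increasing on $[0,\infty)$, with $\varrho(0)=0$, $\varrho(1)=1$ and $\varrho(z)z^{-b}$ non-decreasing. Put $\psi(z)=\sum_i\int_0^{z_i}\varrho$. Then there is a convex function $\hat\psi$ with $\psi\le\hat\psi\le\psi+1/8$. At each $z\in[0,1]^N$ it has a subgradient $y\ge0$ with $|y-\varrho(z)|\le1/(16N)$ and*
$$\operatorname{def}(\varrho(z),u)\le c(b)\ \Longrightarrow\ \operatorname{def}(y,u)=0.$$

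**Proof** For $F\subseteq\Omega$, let $\mathcal C_F$ be the polyhedral cone of all $y\ge0$ for which every $u\in F$ has zero deficit. Let $\psi^*(y)=\sum_i\int_0^{y_i}\varrho^{-1}$. For constants $0=a_0<a_1<\dots<a_{|\Omega|}$ define
$$\hat\psi(z)=\max_{F\subseteq\Omega}\ \max_{y\in\mathcal C_F}\ \big(a_{|F|}+\langle y,z\rangle-\psi^*(y)\big).$$
This function is convex, and a maximizing $y$ is a subgradient. With $y^0=\varrho(z)$ we have $\langle y,z\rangle-\psi^*(y)=\psi(z)-J(y)$, where
$$J(y)=\sum_i\int_{y_i^0}^{y_i}\big(\varrho^{-1}(v)-\varrho^{-1}(y_i^0)\big)\,dv\ge0.$$
Hence $\psi\le\hat\psi\le\psi+a_{|\Omega|}$.

Now let $z\in[0,1]^N$. The convex function $\varrho^{-1}$ is at least $v^{1/b}$ on $[0,1]$ and is $3^{1/b}$-Lipschitz on $[0,2]$. With $d=|y-y^0|$, it follows that $J(y)\ge c\min(d,1)^{1+1/b}$, and that $J(y)\le Cd^2$ for $d\le1$. Here the constants depend only on $b$ and $G$.

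Let $(F,y)$ be a maximizer and $k=|F|$. Comparison with $(\emptyset,y^0)$ gives $J(y)\le a_k$, so $d\le Ca_k^{b/(1+b)}$. Suppose that $\operatorname{def}(y^0,u)\le c(b)$ but $u\notin F$. Then $y^0$ violates the inequalities defining $\mathcal C_{F\cup\{u\}}$ by at most $2Nd+c(b)$.

By Hoffman's theorem [6], the distance to a fixed non-empty polyhedron is at most a constant times the largest violation of its inequalities. So some $y'\in\mathcal C_{F\cup\{u\}}$ has $J(y')\le C(d+c(b))^2$. Choose $a_{|\Omega|},\dots,a_1,c(b)$ successively small. Then $J(y')<a_{k+1}-a_k$, which contradicts maximality. ∎

## 4 The strategy inside the layer

We use a small constant $\delta$ and a large constant $\Gamma$, chosen in that order. In the estimates that determine them, $c$ and $C$ do not depend on the constant being chosen. Put
$$w=\Gamma\sigma/\delta^2,\qquad\eta=\delta w.$$
The schedule will tolerate timing errors of order $w$ and reduce them to order $\eta$.

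### 4.1 The cycle

Write $x=\sum_{k=1}^Kp_kI_k$ with distinct maximal independent sets $I_k$ and $p_k>0$. Then $K\ge2$. Number the nodes so that each $i\ge2$ has a neighbor $a(i)<i$.

A cycle starts with $2K+1$ *long phases*, with active sets $I_1,\dots,I_K,I_1,\dots,I_K,I_1$. Their basic lengths are $T$ times
$$\tfrac12\alpha_1p_1,\ \alpha_2p_2,\dots,\alpha_Kp_K,\ (1-\alpha_1)p_1,\dots,(1-\alpha_K)p_K,\ \tfrac12\alpha_1p_1,$$
where $\alpha\in(0,1)^K$. The cycle ends with a *sweep* of phases of basic length zero. For $i=2,\dots,N$ in turn, the sweep uses a maximal independent set containing $i$, followed by one containing $a(i)$.

Every phase $m$ is then lengthened by $\xi_m\varepsilon T$, with $\xi_m\in[c_0,2c_0]$ and $c_0$ a small constant. The boundaries between phases are *changeovers*. The $2K$ changeovers that do not touch the sweep are the *main* ones.

Consider the path with slope $x_i-u_i$, where $u$ is the current active set and the phases have their basic lengths. Its increment between two of the $2K+1$ starting points of long phases is a non-constant affine function of $\alpha$. Indeed, the coefficient of $\alpha_1$ is non-zero if the phases in between include phase $1$ or $K+1$. Otherwise they include exactly one copy of some $I_k$. Fix $\alpha$ so that all these increments are non-zero, for all $i$.

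The path is monotone through the position of the sweep, so it has a unique minimum at a main changeover. We call this the *base changeover* of node $i$.

Now use the actual lengths. Let $Y_i$ start from zero at the base changeover of $i$ and move with slope $\lambda_i-u_i$ for one cycle. For small $c_0$ it ends between $-C\varepsilon T$ and $-c\varepsilon T$. A *passage* of $i$ is a time inside a phase at which $Y_i$ takes a value that it has at some changeover other than its base.

**Lemma 4.1.** *The vector $\xi$ can be chosen so that the following hold.*

*(i) The values of $Y_i$ at two changeovers differ by at least $c\varepsilon^2T$, and by at least $cT$ if one of them is main. Hence passages are at least $c\varepsilon^2T$ away from all changeovers, and at least $cT$ away from the main ones.*

*(ii) A passage of an active node is at least $c\varepsilon^2T$ away from every passage of a neighbor.*

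**Proof** The claim on main changeovers follows from the choice of $\alpha$. Every other difference in (i) is an affine function of $\xi$ with a coefficient of size at least $c\varepsilon T$.

For (ii) it suffices to consider one phase, starting at time $t$, in which $i$ is active and $j$ is a neighbor. Their passages through $Y_i(t')$ and $Y_j(t'')$ are separated in time by
$$\frac{Y_i(t)-Y_i(t')}{1-\lambda_i}-\frac{Y_j(t'')-Y_j(t)}{\lambda_j}.$$
Some phase between $t$ and $t''$ has $j$ active. Otherwise $Y_j$ would be monotone there and the passage would not exist. Node $i$ is inactive in such a phase. The length of that phase therefore enters the expression with a coefficient of absolute value at least
$$\frac{1-\lambda_j}{\lambda_j}-\frac{\lambda_i}{1-\lambda_i}\ge1-\lambda_i-\lambda_j\ge\varepsilon.$$

We thus have boundedly many affine functions of $\xi$, each with a coefficient of size at least $\varepsilon^2T$. Choose $\xi$ uniformly at random. For small $c$, a union bound shows that with positive probability all of them exceed $c\varepsilon^2T$ in absolute value. ∎

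### 4.2 Definition of the strategy

**Events.** At a changeover, the nodes that must become active *enter* one at a time, $\Gamma w$ apart. An entering node *displaces* its active neighbors. The new set is maximal, so all nodes that must become inactive are displaced. In the sweep, at the changeover from the set chosen for $i$ to the set chosen for $a(i)$, node $a(i)$ enters first.

An entry, together with its displacements, is an *event*. One participant is its *trigger*. At a main changeover this is the entering node. In the sweep it is the participant with the lowest number.

**Zones.** Let $h$ be the nominal level of node $i$ at one of its events, as defined below.

- If $i$ enters, it gets a *peak zone*: $[h,h+w]$ if it is the trigger, and $[h-w,h+w]$ otherwise.
- If $i$ is displaced, it gets a *valley*: $[h-2\eta,h]$ if it is the trigger, and $[h-\eta,h+\eta]$ otherwise.

Each node also gets one *waste zone*, which starts $\varepsilon T$ above its level at its base changeover. Valleys and waste zones are *slow zones*.

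The *nominal path* $\bar Y_i$ starts at level $B_1+1+\eta$ when $i$ is displaced at its base changeover. It rises at speed $\lambda_i$ while $i$ is scheduled to be inactive. While $i$ is scheduled to be active, it falls at speed $\delta$ in slow zones and at speed $1-\lambda_i$ elsewhere.

This definition is not circular. Lemma 4.1 determines which valleys are crossed in each phase, and a crossing takes time $2w$ wherever the valley lies. The levels at the events can thus be computed in order. Up to a common shift, they differ from those of $Y_i$ by $O(\Gamma w)$, so the zones are at least $c\varepsilon^2T$ apart.

The waste zone is descended only once per cycle, shortly before the base changeover. We choose its height so that $\bar Y_i$ is periodic. Descending it then takes time at most $C\varepsilon T$.

**Cells.** A subset of the nodes might settle into an unintended periodic pattern that keeps another node blocked. To prevent this we add *cells*, in which a node releases the medium very occasionally. Say that a node is *near* a set of levels at time $t$ if its nominal path is within $w$ of it. Put $d_i=\Gamma^{2i}w$ and $\Delta_i=\Gamma^{2N+2+i}w$. A level is *barred* for node $i$ if it lies

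- **(B1)** within $\Delta_i$ of its waste zone, or of $\bar Y_i(t)$ for a changeover or passage time $t$ of any node; or
- **(B2)** within $\Gamma\varepsilon T$ of $\bar Y_i(t)$ for the base changeover $t$ of a neighbor.

The *candidates* of node $i$ are the intervals $[m\Gamma d_i,m\Gamma d_i+d_i]$, $m\in\mathbb N$, that lie in the layer and contain no barred level. We discard a candidate of $i$ if at some time $i$ is near it while a neighbor $k>i$ is near one of its own candidates. The remaining candidates are the cells. Cells and slow zones are *release zones*.

**Rates.** Let $\nu_i=\lambda_i+\delta$, where $\delta\le\min_i(1-x_i)/2$. On a peak zone set $f_i=\nu_i$. For a release zone $[l_1,l_2]$ set
$$f_i=\nu_i\ \text{ on }[l_1-1,l_2-1],\qquad f_i(l_2)=e^{2D},\qquad g_i=\begin{cases}1-\nu_i&\text{on a slow zone,}\\ 1/T&\text{on a cell.}\end{cases}$$
We call $l_2$ a *ceiling*. All other values of $f_i$ and $g_i$ in the layer are zero.

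**Lemma 4.2.** *Suppose that node $j$ is nominally inactive and near one of its zones, other than the peak zone at which it is about to enter. Then $j$ has a nominally active neighbor, and no such neighbor is near a release zone.*

**Proof** There are four cases:

- (a) $j$ has just been displaced;
- (b) it is rising through its waste zone, within $C\varepsilon T$ after its base changeover;
- (c) it is within $C\Gamma w$ of a passage;
- (d) it is near a cell.

In (a) and (b), the node that displaced $j$ is active. In (c) and (d) no changeover is in progress, so the active set is maximal and contains a neighbor of $j$.

Let $i$ be an active neighbor. It is not near a cell, by (B1) in cases (a) and (c), by (B2) in case (b), and by the discarding rule in case (d).

Node $i$ can be near a slow zone only around one of its passages, just before it is displaced, or within $C\varepsilon T$ before its base changeover. Lemma 4.1 excludes these in case (c), and (B1) and (B2) exclude them in case (d). In cases (a) and (b), use Lemma 4.1(i) and the fact that two neighbors are never displaced at the same changeover. ∎

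### 4.3 Following the cycle

**Lemma 4.3.** *In any period of length $B_1$, the following statements hold simultaneously with probability at least $1-e^{-D}$.*

*(i) While a node is inactive, its level rises at speed $\lambda_i$, up to an error $C\sigma$.*

*(ii) Once a node is active, and for as long as it is in the layer and its neighbors stay inactive, it reactivates after every release. It descends at the nominal speeds, up to an error $C\sigma/\delta$ in time.*

*(iii) Suppose that a node is in a peak zone, and that each neighbor either stays inactive or is descending in a slow zone. Then the node activates within time $C\sigma/\delta$.*

**Proof** Generate the process from independent Poisson clocks. Node $i$ has an arrival clock, a unit-rate completion clock with uniform marks, an activation clock of rate $\nu_i$, and an extra clock for the ceilings. Let $Z_i$ be the two-state chain that switches on at rings of the activation clock and off at completions with mark at most $1-\nu_i$. It is on a fraction $\nu_i$ of the time.

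Chernoff bounds for Poisson processes and two-state chains give the following, except with probability $e^{-D}$.

- Over every subinterval, the numbers of arrivals, of completion rings, and of completion rings with $Z_i$ on are within $C\sigma$ of $\lambda_i$, $1$ and $\nu_i$ times its length.
- Every subinterval of length $CD$ contains, for each $j$, a completion ring with mark at most $1-\nu_j$, and an activation ring at which $Z_i$ is off for all $i\ne j$.
- The waiting times from marks below $1/T$ to the next activation ring add up to at most $CD$.
- Each arrival at a node is separated from its previous arrival or completion ring by a ceiling ring.

The first property gives (i). By the last property, a node that has released and is not blocked cannot rise past the ceiling. A descending node is therefore active whenever $Z_i$ is on.

It follows that the node spends time $O(\sigma/\delta)$ within $C\sigma$ of the ends of each slow zone. In the rest of such a zone, its activity equals $Z_i$ from its first release there, so it descends at speed $\nu_i-\lambda_i=\delta$. Outside the slow zones it is idle for at most $CD$ in total. This proves (ii).

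Statement (iii) follows from the second property, because after time $C\sigma/\delta$ the descending neighbors agree with their chains $Z_i$. ∎

Between two of its events, a node thus follows the nominal motion with a time shift, which we call its *lag*. For large $\Gamma$, the lag drifts by at most $C\sigma/\delta\le\eta$.

**Lemma 4.4.** *There is a constant $A$, independent of $\delta$ and $\Gamma$, for which the following holds on the event of Lemma 4.3. As long as all lags are at most $w/10$ in absolute value, the events take place as planned and no other node takes over the medium. Moreover, let $e\ge\eta$, and suppose that the lag of the trigger of an event is within $e$ of some number $\theta_0$. Then the new lags of the trigger and of the displaced nodes are within $Ae$ of $\theta_0$. The same holds for the entering node if its old lag was within $e$ of $\theta_0$.*

**Proof** Consider a waiting node at a level with $f_i>0$. If it has just been displaced, the entering node blocks it. Otherwise, unless it is about to enter, Lemma 4.2 provides an active neighbor that cannot release. So there are no unplanned takeovers.

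At an event, the participants other than the trigger are nominally in their zones from time $w$ before until time $w$ after. They are therefore in their zones when the trigger reaches its own. The event cannot happen earlier, because the trigger either has activation rate zero or is an active neighbor that cannot release. By Lemma 4.3(iii), it happens with a delay $\theta$ within $\eta$ of the lag of the trigger.

At that moment the trigger and the displaced nodes are within $2\eta$ of their nominal event levels. Their new lags are thus $\theta+O(\eta)$. An entering node $j$ with old lag $\theta_j$ gets lag $\theta+\lambda_j(\theta-\theta_j)/(1-\lambda_j)+O(\eta)$. ∎

We take $A$ large enough to absorb the drift between events as well. Let $n$ be the number of events in a cycle, put $Q=A^{2n}$, and fix $\delta$ so that $Q^2\delta\le1/10$.

Let $t_*$ be the nominal time $\Gamma w$ before the sweep. A state is *locked* if $U=I_1$ and the levels correspond to lags of absolute value at most $Q\eta$ at time $t_*$.

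**Proposition 4.5.** *From a locked state, all levels remain in the layer for time $e^{D/2}$ with probability at least $1/2$.*

**Proof** Consider one cycle, on the event of Lemma 4.3. All lags stay below $Q^2\eta\le w/10$. Let $\theta_0$ be the initial lag of node 1. Call node 1 *corrected* from the start, and call node $i\ge2$ corrected from the event in the sweep at which $a(i)$ is designated to displace it.

The corrected nodes always form an initial segment of $1,\dots,N$. Hence every event in the sweep with a corrected participant has a corrected trigger. This includes the event that corrects $i$, since $a(i)$ takes part in it. After the sweep all nodes are corrected.

By Lemma 4.4, after $k$ events the lags of the corrected nodes are within $A^{k+1}\eta$ of $\theta_0$. So the state is locked again after one period plus $\theta_0$. A union bound over $e^{D/2}$ cycles completes the proof. ∎

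### 4.4 Interrupting and restarting the cycle

The cells guarantee that all nodes can be silenced at small cost, whatever the state.

**Lemma 4.6.** *From any state, there is a control of cost $C\log\tau$ that with probability at least $1/2$ leads, within time $T$, to a state in which all nodes are inactive and none is at a ceiling. No node outside the layer activates under this control.*

**Proof** Forbid releases in cells, and all activations and releases outside the layer. This costs $O(1)$, and releases now occur only in slow zones. With probability $1-o(1)$, the Poisson counts are accurate to within $\sigma$, and no level rises by more than $\ell^2$ while the node is active.

Call a node *soft* if it is inactive or within $\ell^2$ of a level with $g_i>0$. We show in three steps that at some time all nodes are soft.

*Step 1.* The levels barred by (B2) are at least $cT$ away from the slow zones of the node, by Lemma 4.1(i). So in a period of length $cT/2$, a node is active at such levels during at most one activity period. This takes up at most $C$ intervals of length $C\Gamma\varepsilon T$. Restrict attention to a period of length $c'T$ that avoids these intervals for all nodes.

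*Step 2.* For $k=N,\dots,1$, we pass from a period of length $\Gamma\Delta_k/3$ to a subperiod of length $\Delta_k/3$. Throughout the subperiod, node $k$ will be either soft, or active at unbarred levels of the layer.

Suppose that during the first half of the period, $k$ is at some time inactive at the level just above a slow zone. Then it stays inactive for time $\Delta_k/3$, because $f_k$ vanishes on the next $\Delta_k/2$ levels.

Otherwise, $k$ visits its slow zones in decreasing order. The first half then consists of at most $C$ pieces: an initial inactive piece, pieces within $\ell^2$ of a slow zone, and uninterrupted descents. The descents meet barred levels during at most $C$ intervals of length $C\Delta_k$. For large $\Gamma$, a suitable subperiod remains.

*Step 3.* Let $\mathcal D$ be the set of nodes that are active at unbarred levels throughout the resulting period. It is an independent set, and its members descend at constant speed. Start with the middle subperiod of length $\Gamma^2d_N/4$. For $k=N,\dots,1$, pass from length $\Gamma^2d_k/4$ to length $d_k/4$ as follows.

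Suppose $k\notin\mathcal D$. The nominal paths are piecewise linear with at most $C$ pieces. So the candidates of a node $i<k$ that were discarded on account of $k$ are covered by at most $C$ arithmetic progressions of intervals. These intervals have length at most $Cd_k$ and spacing at least $c\Gamma d_k$. For large $\Gamma$ we can choose a subperiod in which no $i\in\mathcal D$ meets them.

Suppose $k\in\mathcal D$. Choose a subperiod in which $k$ stays inside one candidate. By the earlier choices this candidate is a cell. No member of $\mathcal D$ has lost a candidate on account of $k$, since $\mathcal D$ is independent.

In the final subperiod all nodes are soft. At the first time this happens, we carry out the following transitions one by one and forbid all others. An inactive node at a ceiling activates if it is unblocked, and receives an arrival otherwise. Each active node then moves to a level with $g_i>0$, by at most $\ell^2$ arrivals or completions, and is ordered to release. No release ends at a ceiling. The cost is $C\ell^2+C\log\tau$. ∎

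**Lemma 4.7.** *There is a vector $L^0\in[B_1-2T,B_1-cT]^N$ with the following property. From any state with $U=0$ and $|L-L^0|\le\sigma$, a control of cost $C\varepsilon^{-4}$ leads to a locked state within time $2T$, with probability at least $1/2$.*

**Proof** Let time zero correspond to the end of the sweep. Node $i$ will *join* the cycle by rising into the layer just after its nominal displacement at its base changeover. Until then it is controlled.

Call $i$ *on duty* when it is nominally active and a neighbor is in the situation of Lemma 4.2. We order $i$ to be active when it is on duty and inactive otherwise. There are $O(T/w)$ orders, at a total cost $O(\varepsilon^{-15/4})$.

Node $i$ has no duty during the last $\varepsilon T$ before it joins, by (B2) and Lemma 4.1. Over any longer period that ends when it joins, duties due to cells take up a fraction at most $C/\Gamma$. Valleys and passages add time $O(w)$. Waste zones add $O(\varepsilon T)$, and only at least $cT$ before it joins.

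For large $\Gamma$, node $i$ thus rises at average speed at least $\lambda_i/2$ over every such period, and stays below the layer until it joins. If it joins at the $k$-th event, choose $L_i^0$ so that its fluid path reaches $B_1$ a time $3A^{2k-2}\eta$ after the nominal time of that event.

We claim that after $k$ events the joined nodes have lags at most $A^{2k}\eta$. The duties provide the blocking used in Lemma 4.4. All events before the sweep are triggered by the entering node. An entering node that is still controlled is ordered to activate at the nominal time whenever it has a neighbor to displace, and it succeeds as in Lemma 4.3(iii).

The $k$-th event is therefore delayed by at most $2A^{2k-2}\eta$. A node joining at that event is already blocked when it reaches the layer, and it acquires lag at most $3A^{2k-2}\eta+C\eta\le A^{2k}\eta$. Lemma 4.4 bounds the other lags. At time $t_*$ all nodes have joined and the state is locked. ∎

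## 5 The strategy outside the layer

Let $r^*=\varepsilon^{-5/4}$ and $\beta=C_1\ell$. Define the concave *weight* function
$$r(l)=\min\Big\{\frac lR,\ \ell^2\Big(\frac{l}{R\ell^2}\Big)^b,\ r^*\Big\},$$
and let $L^*$ be the level at which it reaches $r^*$. Outside the layer, all nodes use
$$g(l)=\tau^{-1}e^{N(r(l)-\beta)^+},\qquad f(l)=\varepsilon^2e^{r(l)}g(l).\tag{3}$$
These rates satisfy (1). Nodes with weight below $\beta$ release rarely, which makes them cheap to control. Heavier nodes operate faster, which lets them cross the barriers that their own weights create.

The constants $C_1$ and $b$ are fixed below, in that order. We call the network that uses (3) at all levels the *auxiliary network*.

Suppose the levels move by at most $2t$ from a vector with weights $y$. The rates (3) then stay within a factor $\varepsilon^{-2}e^{(N+1)r(2t)}$ of rates that are reversible for $\pi(u)=e^{\langle y,u\rangle}$. Start in activity state $v$, and stop at time $t$ or when a level has moved by more than $2t$. In the actual network, stop also when a node enters the layer. Lemma 3.2(i) gives
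$$m(u)\le t\exp\big(C_2(\ell+r(t))+\operatorname{def}(y,v)-\operatorname{def}(y,u)\big),\tag{4}$$
where $C_2$ depends only on $G$. The probability that a level moves by more than $2t$ is at most $Ce^{-ct}$. We fix $C_1=16N(C_2+12)/c(1)$, where we may assume $c(1)\le1$.

**Lemma 5.1.** *There is a constant $C_3\ge1$, independent of $b$, with the following property. From any state, the auxiliary network reaches $\operatorname{def}(r(L),U)\le C\beta$ within time $2\tau$ with probability at least $\varepsilon^{C_3}$.*

**Proof** Let $y$ be the initial weights. With probability $1-o(1)$ they change by at most one within time $2\tau$. Among the numbers $(2N+2)^k\beta$, $k=0,\dots,N$, choose $\beta'$ so that no weight lies in $(\beta',(2N+2)\beta')$. Call a node *light* if $y_i\le\beta'$ and *heavy* otherwise. Put $t_0=\tau e^{-(N+1)\beta'}$.

The light nodes have rates at most $C/t_0$. For time $2t_0$, forbid their activation and set their release probabilities to $4N/t_0$. This costs $C\beta$. With probability at least $0.9$ they are all inactive at time $t_0$.

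From then on, the rates of the heavy nodes are within a constant factor of fixed rates with activity factors $h_i=\varepsilon^2e^{y_i}\in[1,e^{y_i}]$. Let $v$ maximize $\pi(u)=\prod_ih_i^{u_i}$ over the independent sets of heavy nodes.

Starting from any such set $u$, remove its nodes in increasing order of weight. At the step that removes $i$ from the current set $u'$,
$$\pi(u')g(L_i)\ge\pi(u)e^{-(N-1)y_i}\,\tau^{-1}e^{N(y_i-\beta)}\ge\pi(u)e^{\beta'}/t_0.$$
The same holds for the path from $v$ to the empty set, and $\pi(v)\ge\pi(u)$. By Lemma 3.2(ii) and Markov's inequality, $v$ is reached within a further time $t_0$ with probability $1-o(1)$. Its deficit is at most $N\beta'+2N\ell+2N\le C\beta$. Now apply Lemma 3.1. ∎

Fix $b=1/(10C_3)$ and put $t_1=R\varepsilon^{-C_3}$. Then $\beta\le r(t_1)\le\ell^2\varepsilon^{-1/10}$ and $t_1=o(L^*)$.

**Lemma 5.2.** *From any state of the auxiliary network, $\mathbb E\int_0^{t_1}\operatorname{def}(r(L),U)\,dt\le\varepsilon^{-1/8}t_1$.*

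**Proof** The deficit never exceeds $Nr^*$. By Lemma 5.1 it drops to $C\beta$ after expected time at most $2\varepsilon^2t_1$, and this initial period contributes at most $t_1$. Apply (4) from that time on. For large $C$, the expected time with deficit above $Cr(t_1)$ is at most $\varepsilon^2t_1$. The total is $O(r(t_1)t_1)$. ∎

The actual network agrees with the auxiliary one until a node enters the layer. Entering it from far above is very unlikely.

**Lemma 5.3.** *Let $R/8\le z\le R$ and $L_i(0)\ge z$. The probability that $L_i$ falls to $z/2$ by time $t$ is at most $C(1+t)e^{-c\varepsilon^{-2}}$. This remains true under orders and prohibitions, provided that at levels up to $R$ no activation is ordered and no release is forbidden.*

**Proof** Consider $\chi=(1+U_i)e^{-L_i/(4\tau)}$. At levels in $[z/2,R]$ the activation rate is at most $e/R$ and the release probability is at least $1/\tau$. There the drift of $\chi$, divided by $e^{-L_i/(4\tau)}$, is at most
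$$\lambda_i(e^{-1/(4\tau)}-1)+e/R<0\quad\text{or}\quad e^{1/(4\tau)}(2-1/\tau)-2<0,$$
for an inactive or an active node respectively. Above $R$ the drift is at most $Ce^{-R/(4\tau)}$. Optional stopping gives the claim, since $R/\tau=\varepsilon^{-2}$. ∎

As $\log\tau=\varepsilon^{-3/2}$, this probability is negligible for $t\le\tau^C$.

**Lemma 5.4.** *From any state with $|L|>B$, the network reaches a state with all levels at least $R/4$ within time $CR$, with probability at least $\tau^{-C}$.*

**Proof** Order a node above $B$ to release, and *mark* it. Marked nodes are forbidden to activate unless we order it. Put $t'=2B/\min_i\lambda_i$.

While unmarked nodes remain, choose a marked node $j$ with an unmarked neighbor, and wait until $L_j\ge B+2t'$. Apply Lemma 4.6, and then order $j$ to activate before any other transition occurs. Keep $j$ active for time $t'$, so that its neighbors rise above $B$. Mark these neighbors and order $j$ to release.

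After at most $N$ rounds, all nodes are inactive with levels at least $B$. Now forbid each node to activate until its level is at least $R/2$. This costs $O(1)$, since $f\le e/R$ at these levels. By Lemma 5.3, the node then stays above $R/4$.

The control costs $C\log\tau$ and succeeds with probability at least $c$. Lemma 3.1 applies. ∎

Let $\Phi(l)=\int_0^lr$ and $\Psi(L)=\sum_i\Phi(L_i)$. Since $r$ is $1/R$-Lipschitz and $r(0)=0$, inequality (2) bounds the drift of $\Psi$ by
$$\operatorname{def}(r(L),U)-\varepsilon\,r(|L|)+2N/R.\tag{5}$$

**Proposition 5.5.** *Let $t_2=\tau^{C_4}$, with $C_4$ sufficiently large. If $|L(0)|\ge4t_2$, then $\mathbb E\{\Psi(L(t_2))\}-\Psi(L(0))\le-\varepsilon r^*t_2/2$.*

**Proof** Except with probability $Ce^{-ct_2}$, the largest level stays above $2t_2\ge L^*$. By repeated use of Lemma 5.4, all levels are at least $R/4$ after expected time at most $CR\tau^C\le\varepsilon^2t_2$. By Lemma 5.3, the network then agrees with the auxiliary one, except with probability $o(\varepsilon^2)$.

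Lemma 5.2 now bounds the expected integral of the deficit by $3\varepsilon^{-1/8}t_2$. Since $\varepsilon r^*=\varepsilon^{-1/4}$, the claim follows from (5). ∎

## 6 The delay bound

We first show that a return to the cycle is much more likely than a failure of the cycle. Let $\mathcal K$ be the set of states with $B<|L|\le t_2\varepsilon^{-2}$.

**Proposition 6.1.** *From any state in $\mathcal K$, a locked state is reached within time $t_2^2$ with probability at least $\exp(-C\varepsilon^{-5})$.*

**Proof** We proceed in four steps and combine them by the strong Markov property.

*Step 1: descent without control.* Use Lemma 5.4 to raise all levels to at least $R/4$. In the auxiliary network, consider a block of length $t_1$ that starts with $|L|>L^*/(2N)$. By (5) and Lemma 5.2, $\Psi$ decreases in the mean by $c\varepsilon r^*t_1$ over the block.

The expected time until $|L|\le L^*/(2N)$ is therefore at most $Ct_2\varepsilon^{-3}$. By Markov's inequality and Lemma 5.3, with probability at least $1/2$ the actual network reaches a state with all levels in $[R/8,L^*/(2N)]$ within time $Ct_2\varepsilon^{-3}$.

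*Step 2: descent with occasional resets.* As long as $|L|>R\beta/(4N)$, we run a stage that halves $\Psi$. Let $\Psi_0$ be the value at the start of a stage, and define $s$ by $\Phi(s)=2\Psi_0$. Then $|L|\le s\le L^*$ and $\Psi_0/(s\,r(s))\in[1/4,1/2]$. By convexity of $\Phi$, we have $s/(8N)\le|L|\le s$ whenever $\Psi\in[\Psi_0/4,2\Psi_0]$.

Apply Lemma 3.3 to $\varrho(z)=r(sz)/r(s)$ on $[0,1]$. If $s\le R\ell^2$, use exponent $b'=1$ and extend $\varrho$ linearly. Otherwise use $b'=b$ and extend it as $z^b$. For $|L|\le s$ we have $\psi(L/s)=\Psi(L)/(s\,r(s))$.

Divide the stage into blocks of length $t=\varepsilon s$. At the start of a block, order all nodes to release. Then order the activation of a maximum-weight independent set among the nodes above level $2R$. Other activations and releases are forbidden only during this reset. The reset costs $C\log\tau$, and the chosen set has deficit at most $2N$. Lemma 5.3 keeps all levels above $R/16$.

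Call an activity state *bad* if its deficit for the weights at the start of the block exceeds $c(b')r(s)/2$. We have $r(t)\le\varepsilon^{b'}r(s)$. Moreover, $r(s)\ge\beta/(4N)$ if $b'=1$, and $r(s)\ge\ell^2$ otherwise. By (4) and the choice of $C_1$, the expected time in bad states is at most $C\varepsilon^{10}t$.

Except with probability $C\varepsilon^8$, the reset and the bad states thus take time at most $\varepsilon^2t$, and the noise in the levels is at most $\varepsilon^2t$. Let $L'$ be the levels at the end of such a block, and let $y$ be the subgradient at $L'/s$. The weights change by $o(r(s))$ during the block, so every state that is not bad has zero deficit for $y$. Also $1/(16N)\le|y|\le2$. By (2),
$$\hat\psi(L'/s)-\hat\psi(L/s)\le\frac{\langle y,L'-L\rangle}{s}\le\frac ts\Big(-\frac{\varepsilon}{16N}+C\varepsilon^2\Big)\le-c\varepsilon^2.$$

Since $\hat\psi$ is within $1/8$ of $\psi$, the value of $\Psi$ stays below $2\Psi_0$ and is halved after $C\varepsilon^{-2}$ blocks. There are $O(\ell)$ stages, because $L^*/R\le\varepsilon^{-C}$. The step succeeds with probability $1-o(1)$ and costs $C\ell\varepsilon^{-2}\log\tau$.

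*Step 3: descent under full control.* Put $z_i=L_i-B$ and let $s$ be the Euclidean norm of $z$. Use a block of length $t=c'\varepsilon s$, with $c'$ small. Among the nodes with $z_i\ge3t$, choose an independent set $u$ of maximum $z$-weight. Order the activity state $u$, and forbid all further activations and releases in the block.

Then $\operatorname{def}(z,u)\le3Nt$. Except with probability $Ce^{-ct^{1/3}}$, the noise is at most $t^{2/3}$. In that case (2) shows that $s^2$ changes by at most
$$-2\varepsilon ts/\sqrt N+Ct^2+Cst^{2/3}\le-c\varepsilon^2s^2,$$
provided $s\ge T$. After $C\varepsilon^{-2}\log\tau$ blocks, all levels lie in $[B,B+T]$.

During this step all levels stay in $[B,R\beta]$, so all release probabilities equal $1/\tau$. The set $u$ is maximal among the nodes with $z_i\ge3t$. Unblocked nodes therefore have levels below $R$ and activation rates at most $e/R$.

The step lasts $CR\beta/\varepsilon$, so the prohibitions cost $C\ell\varepsilon^{-3}$. The orders cost $C\varepsilon^{-2}\log^2\tau=C\varepsilon^{-5}$.

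*Step 4: crossing the layer.* We have $\lambda+v\in\mathrm{conv}(\Omega)$ whenever $|v|\le c\varepsilon$. Consider a segment of length $O(T)$ whose coordinates stay $cT$ away from zero and from the layer. By time-sharing independent sets in rounds of length $\varepsilon T$, we can steer $L$ along it in time $CT/\varepsilon$. This takes $C\varepsilon^{-2}$ orders, and the final error is $o(\sigma)$ with probability $1-o(1)$.

We move the nodes through the layer one at a time. First steer the nodes that have crossed to $B_1/2$ and the others to $B$. Then let the next node $i$ be active alone until it reaches $B_1-T$, without control inside the layer. By Lemma 4.3 this takes time at most $5T/(1-x_i)\le B_1/4$. The nodes that crossed earlier therefore stay below the layer.

Finally, steer to $L^0$, order all nodes to release, and apply Lemma 4.7. The step costs $C\varepsilon^{-4}$.

Steps 2–4 take total time $O(L^*/\varepsilon)$. Lemma 3.1 completes the proof. ∎

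**Proof of Theorem 2.2** The process is irreducible, because $g_i<1$ everywhere and $f_i,g_i>0$ outside the layer, including at level zero.

Put $X=\Psi/r^*$, so that $\sum_iL_i-NL^*\le X\le\sum_iL_i$, and let $\Theta=((X-4Nt_2)^+)^2$. Over time $t_2$, the change in $X$ is bounded by a Poisson variable with mean $2Nt_2$. If $X>4Nt_2$, then $|L|>4t_2$. By Proposition 5.5, the expected change in $\Theta$ is thus at most
$$-\varepsilon t_2(X-4Nt_2)^++Ct_2^2.$$
If $|L|\le B$, it is at most $e^{-ct_2}$, since at least $3Nt_2$ arrivals are needed to make $\Theta$ positive. In every state, the expected change is therefore at most
$$-\sum_iL_i\,\mathrm I_{\{|L|>t_2\varepsilon^{-2}\}}+Ct_2^2\,\mathrm I_{\mathcal K}+e^{-ct_2}.$$

Foster's criterion gives stability. By the comparison theorem [11, Theorem 14.3.7], the stationary mean of the first term, in absolute value, is at most that of the other two:
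$$\mathbb E\Big\{\sum_iL_i\,\mathrm I_{\{|L|>t_2\varepsilon^{-2}\}}\Big\}\le Ct_2^2\,\mathbb P\{\mathcal K\}+e^{-ct_2}.\tag{6}$$

It remains to bound $\mathbb P\{\mathcal K\}$. Let $S$ be the supremum, over all initial states, of the expected time spent in $\mathcal K$ during $[0,e^{D/2}]$. Consider a visit to $\mathcal K$. By Propositions 6.1 and 4.5, with probability at least $p=\frac12\exp(-C\varepsilon^{-5})$ the network locks within time $t_2^2$ and then avoids $\mathcal K$ for the rest of the period.

Hence $S\le t_2^2+(1-p)S$. Since $D=\varepsilon^{-11/2}$ and $\log t_2=O(\varepsilon^{-3/2})$,
$$\mathbb P\{\mathcal K\}\le Se^{-D/2}\le2t_2^2\exp(C\varepsilon^{-5}-D/2)\le e^{-D/3}.$$
Together with (6), this gives $\mathbb P\{|L|>B\}\le e^{-D/4}$ and $\sum_i\mathbb E\{L_i\}\le NB+1$. As $B=O(\varepsilon^{-10})$, the theorem follows. ∎

## 7 Conclusions

Under Assumption 2.1, suitably tuned queue-based strategies have a delay exponent of at most ten on every connected interference graph. The unbounded exponents found for fixed rates, and the exponential delays found for logarithmic rules, are thus properties of those rules. In these directions, no lower bound with an unbounded exponent can hold for all queue-based strategies.

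The exponent has not been optimized. A return to the cycle costs order $\varepsilon^{-5}$. The zones are separated by $\varepsilon^2T$, which limits the failure exponent $D$ to order $\varepsilon^4T$. Improving either estimate would lower the exponent.

Assumption 2.1 ensures that a waiting node is blocked when it rises through one of its zones. Any other positive direction in $\mathrm{conv}(\Omega)$ is dominated by one that satisfies the assumption. It is therefore covered if nodes may pad their arrival streams with Poisson dummy packets, but we have not treated it without padding.

Finally, our bound on the time to lock is exponential in a power of $1/(1-\rho)$, and our constants grow rapidly with the size of the network. It remains open whether a topology-independent exponent can be combined with fast convergence, or achieved by a queue-based rule that does not depend on the arrival rates.
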